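# The price of the Choleski factor in EM-type implementations for mixed effects models

Claude

*Autonomous unpublished manuscript*

**Summary.** Fast EM-type algorithms for mixed effects models standardize the $q$ random effects by the Choleski factor of their covariance matrix. We ask what is lost by using this square root rather than another, measuring cost by the local relaxation time. Consider a balanced model with known residual variance and a non-singular estimate. If the best root has relaxation time $\tau_*$, the Choleski root has at most $4\tau_*^3$. The exponent is sharp, and so is the constant when $q$ is unrestricted. In some such models none of the $q!\,2^q$ rescaled algorithms of Meng and van Dyk avoids the cubic growth. A symmetric root, weighted by the design, attains $\tau_*$ with an M-step regression of the same size. For groups with a common design, we also find the smallest linear parameter expansion that has the rate matrix of the full expansion at a regular mode. Finally, for $m$ independent groups with bounded, possibly unbalanced, designs and a singular true covariance matrix, we show under standard conditions that the symmetric root has relaxation time of order $m^{1/2}$. The Choleski root has order $m^{1/2}$ or $m^{3/2}$, according to an explicit rule involving the order of the effects.

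*Keywords*: Boundary estimates; Data augmentation; Matrix square roots; Parameter expansion; Rate of convergence; Variance components

## 1. Introduction

Mixed effects models were among the first applications of the EM algorithm (Dempster *et al.*, 1977; Laird and Ware, 1982), and they remain a familiar example of its slowness. Meng and van Dyk (1998) obtained large gains by writing the random effects as $b_i=Lc_i$, where $L$ is the Choleski factor of their covariance matrix $T$, and treating the $c_i$ as missing. They noted that this scheme depends on the order of the effects, but did not expect the order to matter much. A more basic question lies behind that one. Every square root of $T$ gives an augmentation scheme, and the triangular root was chosen for convenience. What does this convenience cost, and which root should be used?

If $\varrho$ is the largest eigenvalue of the Jacobian (the rate matrix) of an iteration at its limit, we call $\tau=1/(1-\varrho)$ its *relaxation time*. Near the limit, about $\tau$ iterations reduce the slowest component of the error by a factor of e. We show that triangularity can cube the relaxation time in balanced models, and that it cannot do worse there. The same exponent appears in large samples when the model contains superfluous random effects. In both settings the loss disappears if the triangular constraint is replaced by a suitable symmetry constraint.

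Rescaling by $T^{-1/2}$, without reference to the design, was considered by van Dyk (1995). The PX-EM algorithm of Liu *et al.* (1998) uses an unrestricted $q\times q$ expansion matrix. It was developed for mixed models by van Dyk (2000), Foulley and van Dyk (2000) and Meyer (2008), who compared variants numerically. The closest idea to ours is due to Jankowiak and Obermeyer (2018). Working on Monte Carlo gradients, they observed that differentiating a Choleski factor introduces a rotation that is wasteful in the sense of optimal transport. The effect of pivoting on the sensitivity of the factor is known in numerical analysis (Chang *et al.*, 1996). To our knowledge, the consequences for the speed of EM have not been determined.

Section 2 describes the algorithms. Section 3 states the comparisons, and Section 4 proves them. Section 5 comments on their scope.

## 2. Standard, triangular and symmetric implementations

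### 2.1. The standard and triangular implementations

The model is

$$y_i=X_i^{\rm T}\beta+Z_i^{\rm T}b_i+e_i,\qquad b_i\sim N_q(0,T),\quad e_i\sim N(0,\sigma^2I_{n_i}),\tag{2.1}$$

for $i=1,\ldots,m$, with all $b_i$ and $e_i$ independent. Put $n=\sum n_i$ and

$$C=\frac1{m\sigma^2}\sum_{i=1}^m Z_iZ_i^{\rm T}.$$

We assume that $C$ and $\sum X_iX_i^{\rm T}$ are non-singular. All the algorithms are in ECME form (Liu and Rubin, 1994): each iteration updates $(\sigma^2,T)$ and then obtains $\beta$ by generalized least squares.

The *standard* implementation takes the $b_i$ as missing. For a rescaled implementation, fix a linear space $\mathcal S$ of $q\times q$ matrices and write $b_i=Sc_i$, with $S\in\mathcal S$, $T=SS^{\rm T}$ and $c_i\sim N_q(0,I)$ missing. Let $\tilde y_i=y_i-X_i^{\rm T}\beta$, $W_i=(\sigma^2I+Z_i^{\rm T}TZ_i)^{-1}$ and $g_i=Z_iW_i\tilde y_i$. The E-step computes the first two conditional moments of $c_i$,

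$$\hat c_i=S^{\rm T}g_i,\qquad B_i=I+S^{\rm T}(g_ig_i^{\rm T}-Z_iW_iZ_i^{\rm T})S.\tag{2.2}$$

With these fixed, the M-step minimizes

$$\sum_{i=1}^m\{\tilde y_i^{\rm T}\tilde y_i-2\tilde y_i^{\rm T}Z_i^{\rm T}S\hat c_i+{\rm tr}(S^{\rm T}Z_iZ_i^{\rm T}SB_i)\}\tag{2.3}$$

over $S\in\mathcal S$, and sets $\sigma^2$ to the minimum divided by $n$. Using the previous $S$ in the update of $\sigma^2$ gives the same rate.

The lower triangular matrices give the *triangular* implementation recommended by Meng and van Dyk (1998). The space of all matrices gives the *full* implementation, whose regression has $q^2$ coefficients.

### 2.2. A symmetric implementation

We propose

$$\mathcal S=\{C^{-1/2}G:G=G^{\rm T}\}.\tag{2.4}$$

This space does not depend on $\sigma^2$. To use it, we orthonormalize the random effect covariates once, over the whole data set, and then constrain the loading matrix to be symmetric.

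The M-step is a linear regression with $q(q+1)/2$ coefficients, as in the triangular case, and the likelihood never decreases. The algorithm is invariant under non-singular linear recodings of the random effects, including reordering, because these only rotate the orthonormalized covariates.

Our rates refer to the fixed point with $G=(C^{1/2}TC^{1/2})^{1/2}$ positive semidefinite. At any stage $G$ may be replaced by $(G^2)^{1/2}$ without changing $T$.

### 2.3. Variations

Meng and van Dyk (1998) also allowed partial rescaling. Write $T=\Delta\,{\rm diag}(u_j^2)\Delta^{\rm T}$, with $\Delta$ unit lower triangular. For a working parameter $a\in\mathbf R^q$, the missing data are ${\rm diag}(u_j^{-a_j})\Delta^{-1}b_i$. The choice $a=(1,\ldots,1)$ gives the triangular implementation. The M-step has closed form for $a\in\{0,1\}^q$, so there are $q!\,2^q$ simple algorithms when orders are counted.

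In PX-EM we write $b_i=\alpha b_i'$ with $b_i'\sim N_q(0,T')$. The E-step is performed at $\alpha=I$, the M-step updates both $\alpha$ and $T'$, and then $T=\alpha T'\alpha^{\rm T}$. We allow $\alpha-I$ to be restricted to a linear space $\mathcal A$. Besides the full and the lower triangular expansions, we consider the *symmetric expansion*

$$\mathcal A_0=\{C^{-1}G:G=G^{\rm T}\}.\tag{2.5}$$

## 3. Comparisons of speed

All quantities are evaluated at a mode $(\beta^*,\sigma^{2*},T^*)$. We call the mode *regular* if $T^*$ and the observed information are positive definite. Let $\lambda_1\ge\cdots\ge\lambda_q$ be the eigenvalues of $CT^*$. The numbers $D_j=\lambda_j/(1+\lambda_j)$ are canonical coefficients of determination.

### 3.1. Balanced models

We call the model *balanced* if $X_i=Z_i=Z$ for all $i$ and $\sigma^2$ is known. Any positive definite $C$ and $T^*$ can occur in such a model. Define

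$$\tau_*=\max_j\frac1{2D_j(1-D_j)}.$$

**Theorem 1.** Consider a regular mode of a balanced model with $q\ge2$.

(a) We have $\tau_{\rm sym}=\tau_{\rm full}=\tau_*$ and $\tau_{\rm std}=D_q^{-2}$. No smooth choice of square root $T\mapsto S(T)$ gives a relaxation time below $\tau_*$.

(b) In any order of the effects, let $L$ be the Choleski factor of $T^*$. Let $z$ be a unit eigenvector of $L^{\rm T}CL$ for $\lambda_q$, and put $p_j=z_j^2$. Then

$$\frac{\lambda_{q-1}\tau_{\rm std}}6\sum_jp_j(1-p_j)(2-p_j)\ \le\ \tau_{\rm tri}\ \le\ \tau_*(1+\tau_{\rm std})\ \le\ 4\tau_*^3.\tag{3.1}$$

(c) For each $c<4$ there are a dimension $q$ and a family of balanced models in which $\tau_*\to\infty$ and $\tau_{\rm tri}\ge c\tau_*^3$.

The lower bound explains when the loss occurs. Suppose that $\lambda_q\to0$ with the other eigenvalues fixed. The gain of the symmetric over the standard implementation then grows like $2/\lambda_q$. The gain of the triangular implementation stays bounded unless $z$ approaches a co-ordinate axis.

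Reordering and partial rescaling need not help.

**Theorem 2.** In a balanced model with $q\ge2$, let

$$T^*=I,\qquad C=s^{-1}P+s(I-P),\qquad 0<s<1,\tag{3.2}$$

where $P$ is the orthogonal projection on $(1,\ldots,1)^{\rm T}$. Then $\tau_{\rm sym}=(1+s)^2/(2s)$ and $\tau_{\rm std}=(1+s)^2/s^2$. For every order and every $a\in[0,1]^q$, the partially rescaled algorithm has

$$\tau\ge\frac{(1+s)^2}{8qs^3}.$$

If $q\ge3$, this holds for every $a\in\mathbf R^q$.

Thus, as $s\to0$, all $q!\,2^q$ algorithms become arbitrarily slower than the standard one, while the symmetric implementation becomes arbitrarily faster.

Model (3.2) describes independent effects with correlated covariates. For example, take a random intercept and slope, with measurements at ages 8, 10, 12 and 14. Suppose that the fitted effects are uncorrelated, with standard deviations of about $1.12\sigma$ and $0.10\sigma$. After a change of units this is model (3.2) with $s\approx0.1006$. Table 1 gives the resulting values.

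**Table 1.** Relaxation times in the growth curve example, calculated from theorems 1 and 4

| Implementation | $\tau$ |
|---|---|
| Standard | 120 |
| Triangular, either order | more than 148 |
| Symmetric | 6.0 |
| PX-EM, triangular expansion | more than 29 |
| PX-EM, symmetric or full expansion | 5.7 |

### 3.2. General mixed effects models

For $q\times q$ matrices $V$, define

$$N(V)=\frac1{m\sigma^2}\sum_{i=1}^m{\rm tr}(V^{\rm T}Z_iZ_i^{\rm T}VB_i).$$

Let $\kappa\ge1$ be the smallest number for which $\kappa^{-1/2}\le N(V)/{\rm tr}(V^{\rm T}CV)\le\kappa^{1/2}$ for all $V\neq0$. Large sample statements use the following condition.

**Condition S.** The groups are independent and identically distributed and follow model (2.1), with $n_i$, $X_i$ and $Z_i$ bounded. The true residual variance is positive, and the Fisher information for $(\beta,\sigma^2,T)$ is non-singular. The modes form a consistent sequence of local maxima over positive semidefinite $T$. The true $T$ is denoted by $T_0$.

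**Theorem 3.** At a regular mode of model (2.1), every smooth choice of square root has $\tau\ge\tau_{\rm full}$, and

$$\tau_{\rm sym}\le2\kappa\,\tau_{\rm full},\qquad \tau_{\rm tri}\le2\kappa\,\tau_{\rm full}\,\tau_{\rm std}.$$

If $Z_iZ_i^{\rm T}$ does not depend on $i$, then $\kappa=1$. Under condition S, $\kappa\to1$ in probability.

The exponents in Section 3.1 also survive moderate departures from its assumptions, as we verify in Section 4.3.

(i) If $\sigma^2$ is estimated in an otherwise balanced model with $n_i=n_0>q$, each relaxation time is multiplied by a factor between 1 and $\{1-(q/n_0)^{1/2}\}^{-1}$.

(ii) Suppose that condition S holds with $\sigma^2$ known and $T_0$ non-singular. Put $C_0=E(Z_iZ_i^{\rm T})/\sigma^2$, and suppose that $\omega^{-1}C_0\le Z_iZ_i^{\rm T}/\sigma^2\le\omega C_0$. Then each limiting relaxation time is within a factor $\omega^2$ of its value in the balanced model with $(C,T^*)=(C_0,T_0)$.

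### 3.3. The smallest parameter expansion

Full PX-EM is at least as fast, per iteration, as any choice of root. Only $q(q+1)/2$ of its $q^2$ expansion parameters are needed, but they are not the triangular ones.

**Theorem 4.** Consider a regular mode.

(a) If $Z_iZ_i^{\rm T}$ does not depend on $i$, PX-EM with the space $\mathcal A$ has the same rate matrix as full PX-EM if and only if $\mathcal A\supseteq\mathcal A_0$.

(b) For any design, the relaxation time with $\mathcal A_0$ is at most $\kappa$ times that of full PX-EM.

(c) In a balanced model, the full and symmetric expansions have $\tau=1/\{D_q(2-D_q)\}$. In model (3.2) with $q=2$ this is of order $s^{-1}$, whereas the triangular expansion has $\tau\ge\tau_{\rm std}/(3+10s)$, of order $s^{-2}$.

### 3.4. The boundary

Fitted models often contain more random effects than are needed. Suppose that $T_0$ has rank $r<q$, and let $r^*$ be the rank of $T^*$. Let $h$ be the smallest $j\ge0$ for which the leading $j\times j$ block of $T_0$ has rank $r$. Thus $h$ is the position of the last effect that is not a linear function of its predecessors. We write $\asymp_p$ when a ratio and its reciprocal are bounded in probability.

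**Theorem 5.** Under condition S with $r<q$,

$$\tau_{\rm sym}\asymp_p m^{1/2},\qquad \tau_{\rm tri}\asymp_p\begin{cases}m^{1/2}&\text{if }r^*\ge h,\\ m^{3/2}&\text{if }r^*<h.\end{cases}$$

Each of the values $r^*=r,\ldots,q$ has positive limiting probability. If $r=q-1$, both limits are $\frac12$.

Suppose, for example, that one effect has variance 0 and the others have a non-singular covariance matrix. If the superfluous effect is listed last, the triangular implementation has relaxation time of order $m^{1/2}$. If it is listed anywhere else, the order is $m^{3/2}$ with probability tending to one-half. The symmetric implementation achieves $m^{1/2}$ without knowing which effect is superfluous.

## 4. Theoretical derivations

### 4.1. Reduction to quadratic forms

Matrix norms are Frobenius norms. Let $l(\zeta)$ be the profile log-likelihood of $\zeta=(\sigma^2,T)$, and let $Q$ be the expected augmented log-likelihood, both divided by $m$. At the current iterate, $Q$ and $l$ have the same gradient. Differentiating this identity gives the usual rate matrix $I-I_{\rm aug}^{-1}I_{\rm obs}$ (Dempster *et al.*, 1977). Hence $\tau$ is the largest ratio of the quadratic form $I_{\rm aug}$ to the form $I_{\rm obs}$. Also $I_{\rm obs}\le I_{\rm aug}$, because $Q$ minorizes $l$ up to a constant.

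Perturb $\sigma^2$ by $x\sigma^2$ and $S$ by $V\in\mathcal S$. Then $T$ changes by $H+VV^{\rm T}$, where $H=VS^{\rm T}+SV^{\rm T}$. Let $J(x,H)$ be the negative Hessian form of $l$, and put

$$\Gamma=-2\frac{\partial l}{\partial T}=\frac1m\sum_i(Z_iW_iZ_i^{\rm T}-g_ig_i^{\rm T}).$$

At any mode, including one on the boundary, $\Gamma\ge0$ and $\Gamma T^*=0$. Differentiation gives

$$I_{\rm aug}=\frac{n}{2m}x^2+N(V),\qquad I_{\rm obs}=J(x,H)+{\rm tr}(V^{\rm T}\Gamma V).\tag{4.1}$$

The cross-term in $I_{\rm aug}$ vanishes because $\partial Q/\partial S=-\Gamma S=0$. For the same reason, formula (4.1) for $I_{\rm aug}$ applies to any smooth root $S(T)$, with $V$ its derivative in the direction $H$.

At a regular mode $\Gamma=0$, so

$$\tau=\max_{x,H}\frac{nx^2/(2m)+I(H)}{J(x,H)},\tag{4.2}$$

where $I(H)=N(V)$ for a root and $I_{\rm std}(H)=\frac12{\rm tr}\{(T^{*-1}H)^2\}$. When $\sigma^2$ is known we set $x=0$.

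For an overparameterized scheme, the step maximizes, to first order, the linear change in $l$ minus $I_{\rm aug}/2$. The linear change depends only on $(x,H)$. Hence equation (4.2) holds for the induced iteration on $\zeta$, with $I(H)$ the minimum augmented information over perturbations that produce $H$. In particular,

$$I_{\rm full}(H)=\min\{N(V):VS^{\rm T}+SV^{\rm T}=H\},$$

so no smooth root is faster than the full implementation.

By equation (2.2), $\Gamma=0$ implies $\sum B_i=mI$. Thus $\kappa=1$ when the $Z_iZ_i^{\rm T}$ are equal. Under condition S, $S$ is bounded in probability, and $g_ig_i^{\rm T}-Z_iW_iZ_i^{\rm T}$ has conditional mean 0 at the true parameter. The uniform law of large numbers then gives $\kappa\to1$, whatever the rank of $T_0$.

We now compute the forms at a regular mode with $N(V)$ replaced by ${\rm tr}(V^{\rm T}CV)$. This changes each by a factor of at most $\kappa^{1/2}$. Put $M=L^{\rm T}CL$ and $E=L^{-1}HL^{-{\rm T}}$. Let ${\rm low}(E)$ be the lower triangular solution $A$ of $A+A^{\rm T}=E$. Taking $V=LA$ gives

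$$I_{\rm tri}={\rm tr}(A^{\rm T}MA),\qquad A={\rm low}(E),\qquad \|A\|^2\le\tfrac12\|E\|^2.\tag{4.3}$$

The eigenvalues of $M$ are the $\lambda_j$. Let tildes denote components in an orthonormal eigenbasis of $M$. Then

$$I_{\rm std}=\frac12\sum_{j,k}\tilde E_{jk}^2,\quad I_{\rm full}=\frac12\sum_{j,k}\frac{\lambda_j\lambda_k\tilde E_{jk}^2}{\lambda_j+\lambda_k},\quad I_{\rm sym}=\sum_{j,k}\frac{\lambda_j\lambda_k\tilde E_{jk}^2}{(\sqrt{\lambda_j}+\sqrt{\lambda_k})^2}.\tag{4.4}$$

The second formula follows by minimizing $\sum\lambda_j\tilde A_{jk}^2$ subject to $\tilde A+\tilde A^{\rm T}=\tilde E$. For the third, put $\Lambda={\rm diag}(\lambda_j)$ and use the singular value decomposition of $C^{1/2}L$. The rotated perturbation $\dot G$ of $G$ solves $\dot G\Lambda^{1/2}+\Lambda^{1/2}\dot G=\Lambda^{1/2}\tilde E\Lambda^{1/2}$, and $I_{\rm sym}=\|\dot G\|^2$.

It follows that $I_{\rm sym}\le2I_{\rm full}$, which gives the first inequality of theorem 3. The form $I_{\rm full}$ is the Bures–Wasserstein metric (Bhatia *et al.*, 2019), and this comparison of forms is known in quantum estimation (Luo, 2004).

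By expression (4.3), $\tau_{\rm tri}\le\max(1,\kappa^{1/2}\lambda_1)\tau_{\rm std}$. Taking $x=0$ and $\tilde E={\rm diag}(1,0,\ldots,0)$, and using $J(0,H)\le I_{\rm std}(H)$, gives $\tau_{\rm full}\ge\kappa^{-1/2}\lambda_1/2$. Since also $\tau_{\rm full}\ge1$, theorem 3 follows.

### 4.2. Derivation of the cubic bound

In a balanced model, $l$ is the log-likelihood of a normal sample with covariance matrix $T+C^{-1}$. At a regular mode this matrix equals the sample covariance matrix, so

$$J=\frac12\sum_{j,k}D_jD_k\tilde E_{jk}^2.\tag{4.5}$$

Hence $\tau_{\rm std}=D_q^{-2}$ and

$$\tau_{\rm sym}=\max_{j,k}\frac{2(1+\lambda_j)(1+\lambda_k)}{(\sqrt{\lambda_j}+\sqrt{\lambda_k})^2}.$$

The denominator is at least $4(\lambda_j\lambda_k)^{1/2}$, so each term is at most the geometric mean of the $(j,j)$ and $(k,k)$ terms. The diagonal terms equal $1/\{2D_j(1-D_j)\}$, and they are the same for the full implementation. This proves theorem 1(a).

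For the upper bound in part (b), use expression (4.3) and $\tilde A_{jk}^2+\tilde A_{kj}^2\ge\tilde E_{jk}^2/2$ to obtain

$$I_{\rm tri}\le\frac{\lambda_1}2\|E\|^2-\sum_{j,k}(\lambda_1-\lambda_j)\tilde A_{jk}^2\le\frac14\sum_{j,k}\{\lambda_1+\max(\lambda_j,\lambda_k)\}\tilde E_{jk}^2.$$

Therefore

$$\tau_{\rm tri}\le\max_k\ \max_{\lambda_k\le\lambda\le\lambda_1}\frac{(\lambda_1+\lambda)(1+1/\lambda)}{2D_k}.$$

The expression is convex in $\lambda$, so we need only check the end points. Note that $2\tau_*\ge\lambda_j/D_j^2\ge1+\lambda_j$ for every $j$. At $\lambda=\lambda_k$ the value is

$$(\lambda_1+\lambda_k)/(2D_k^2)\le\tau_*\tau_{\rm std}+\tau_*.$$

At $\lambda=\lambda_1$ it is $(1+\lambda_1)/D_k\le2\tau_*/D_k\le\tau_*(1+\tau_{\rm std})$. Finally, $2\tau_*\ge1+1/D_q$ gives $1+\tau_{\rm std}\le4\tau_*^2$.

For the lower bound take $E=zz^{\rm T}$, so that $J=D_q^2/2$. With $A={\rm low}(E)$,

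$$\|A\|^2=\frac12-\frac14\sum_jp_j^2,\qquad\|z^{\rm T}A\|^2=\sum_jp_j\Big(\frac{p_j}2+\sum_{k>j}p_k\Big)^2=\frac13-\frac1{12}\sum_jp_j^3.$$

The last equality is the midpoint rule for $\int_0^1t^2\,dt$ with its exact error. Since $M\ge\lambda_{q-1}(I-zz^{\rm T})$,

$$I_{\rm tri}\ge\lambda_{q-1}(\|A\|^2-\|z^{\rm T}A\|^2)=\frac{\lambda_{q-1}}{12}\sum_jp_j(1-p_j)(2-p_j).$$

This completes part (b).

For part (c), we construct a triangular matrix whose symmetric and skew parts act on nearly orthogonal subspaces. For $0<t<1$, let $f(w)=tw(1+t^4w^4)^{-1/2}$, which has real Taylor coefficients and is analytic on the closed unit disc. We have

$$f(w)^2=\frac1{2{\rm i}}\left(\frac1{1-{\rm i}t^2w^2}-\frac1{1+{\rm i}t^2w^2}\right).$$

Let $\int$ denote the average over the unit circle. The two fractions in parentheses have positive real parts with average 1, so $\int|{\rm Im}f^2|\le1$. By Fatou's lemma, $\int|f|^2\to\infty$ as $t\to1$. Thus $\int|{\rm Re}f^2|\big/\int|f|^2\to1$.

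Let $A_0$ be $f$ evaluated at the $q\times q$ lower shift matrix. It is strictly lower triangular, so its symmetric and skew parts $A_+$ and $A_-$ have equal norms. The symmetric part of $A_0^2$ is $B=A_+^2+A_-^2$. This is the Toeplitz matrix with symbol ${\rm Re}f^2$, and it has trace 0.

Szegő's theorem states that the eigenvalue distribution of a Hermitian Toeplitz matrix with bounded symbol converges, as $q\to\infty$, to the distribution of the symbol (Grenander and Szegő, 1958). Hence ${\rm tr}|B|/q\to\int|{\rm Re}f^2|$. By Parseval's identity, $\|A_0\|^2/q\to\int|f|^2$. Given $0<\eta<1/5$, we can therefore choose $t$, then $q$, and rescale $A_0$ so that

$$\|A_+\|=\|A_-\|=1,\qquad {\rm tr}|B|\ge2(1-\eta^2).$$

Let $P$ now project on the negative eigenspace of $B$. Then

$$\|PA_-\|^2-\|PA_+\|^2=-{\rm tr}(PB)=\tfrac12{\rm tr}|B|\ge1-\eta^2,$$

so $\|PA_+\|\le\eta$ and $\|PA_-\|\ge1-\eta$. Put $E=2(I-P)A_+(I-P)$. Then $\|E\|\le2$ and $\|E-2A_+\|\le4\eta$. Since ${\rm low}(2A_+)=A_0$, expression (4.3) gives $\|{\rm low}(E)-A_0\|\le3\eta$. Hence $\|P\,{\rm low}(E)\|\ge1-5\eta$.

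Use this $P$ in model (3.2). For the direction $E$ we have $I_{\rm tri}\ge(1-5\eta)^2/s$ and $J\le2s^2$, while $\tau_*=(1+s)^2/(2s)$. Thus

$$\liminf_{s\to0}\tau_{\rm tri}/\tau_*^3\ge4(1-5\eta)^2,$$

which proves part (c).

### 4.3. Derivations for the variations

Consider theorem 2. The values of $\tau_{\rm sym}$ and $\tau_{\rm std}$ follow from theorem 1(a). The model is invariant under permutations, so one order suffices.

At $T^*=I$, a perturbation $H$ changes the loading matrix $\Delta\,{\rm diag}(u_j^{a_j})$ by the lower triangular matrix $A$ with $A_{kj}=H_{kj}$ for $k>j$ and $A_{jj}=a_jH_{jj}/2$. The regression and latent variable parts of $Q$ are separately stationary, because $\Gamma=0$ and $\sum B_i=mI$. Therefore

$$I_a(H)={\rm tr}(A^{\rm T}CA)+\frac12\sum_j(1-a_j)^2H_{jj}^2\ \ge\ \frac1{qs}\sum_j\Big(\sum_kA_{kj}\Big)^2.$$

If $PH=0$, equation (4.5) gives $J=\|H\|^2/(2\tau_{\rm std})$. Take $H$ to be one of

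$$\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad\begin{pmatrix}1&-1&0\\-1&0&1\\0&1&-1\end{pmatrix},$$

padded with 0s. For the first matrix, column 1 of $A$ sums to $a_1/2-1$. This gives $\tau\ge\tau_{\rm std}/(8qs)$ when $a_1\le1$. For the second, column 2 sums to 1 whatever the value of $a$, giving $\tau\ge\tau_{\rm std}/(3qs)$. This proves theorem 2.

For PX-EM, the argument of Section 4.1 gives

$$I_{\mathcal A}(H)=\min_{A\in\mathcal A}\{N(AS)+I_{\rm std}(H-AT^*-T^*A^{\rm T})\}.\tag{4.6}$$

Suppose that $\kappa=1$. The objective is strictly convex, and its unrestricted minimizer is characterized by

$$CA=T^{*-1}(H-AT^*-T^*A^{\rm T})T^{*-1}.$$

The right-hand side is symmetric, so $A\in\mathcal A_0$. Conversely, each $A=C^{-1}G\in\mathcal A_0$ is the minimizer for $H=T^*GT^*+AT^*+T^*A^{\rm T}$. By uniqueness, restriction to $\mathcal A$ leaves the form (4.6) unchanged exactly when $\mathcal A\supseteq\mathcal A_0$. Since $J$ is non-singular, equality of these forms is equivalent to equality of the rate matrices. This proves theorem 4(a). For a general design, both forms are within a factor $\kappa^{1/2}$ of the common form just found, which proves part (b).

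In a balanced model, the unrestricted form (4.6) is the minimum of $I_{\rm full}(H_1)+I_{\rm std}(H-H_1)$ over $H_1$. By equations (4.4) and (4.5), its speed in component $(j,k)$ is $1-(1-D_j)(1-D_k)$. The smallest of these is $D_q(2-D_q)$.

For the triangular expansion in model (3.2) with $q=2$, put $v=(1,1)^{\rm T}/\sqrt2$, $z=(1,-1)^{\rm T}/\sqrt2$ and $H=zz^{\rm T}$. Write $A_{vz}=v^{\rm T}Az$, and so on. The objective in equation (4.6) is at least

$$\tfrac12(1-2A_{zz})^2+(A_{zv}+A_{vz})^2+s^{-1}(A_{vz}^2+A_{vv}^2).$$

The constraint $A_{12}=0$ can be written as

$$(1-2A_{zz})+2(A_{zv}+A_{vz})-4A_{vz}+2A_{vv}=1.$$

By the Cauchy–Schwarz inequality, the objective is at least $1/(6+20s)$. As $J=1/(2\tau_{\rm std})$, part (c) follows.

It remains to verify statements (i) and (ii) of Section 3.2. Let $J(H)$ denote the form (4.5). When $\sigma^2$ is estimated,

$$J(x,H)=J(H+xC^{-1})+(n_0-q)x^2/2,\qquad J(C^{-1})\le q/2.$$

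With $\gamma=(q/n_0)^{1/2}$, convexity gives $J(H)\le J(H+xC^{-1})/(1-\gamma)+qx^2/(2\gamma)$. Hence $J(H)+n_0x^2/2\le J(x,H)/(1-\gamma)$. Substitution in equation (4.2), with $\tau\ge1$, gives the upper bound in (i). Taking $x=0$ gives the lower bound.

For (ii), the limit of $J$ is the expectation of $\frac12{\rm tr}\{(Z_iW_iZ_i^{\rm T}H)^2\}$. Here $Z_iW_iZ_i^{\rm T}$ lies between $\omega^{-1}$ and $\omega$ times $(T_0+C_0^{-1})^{-1}$. The augmented forms converge to their balanced values because $\kappa\to1$.

### 4.4. Derivation for the boundary

Put $\epsilon=m^{-1/2}$. Let $\mathcal K$ be the null space of $T_0$, let $\mathcal R=\mathcal K^\perp$, and let $\mathcal F_j$ be the span of the first $j$ co-ordinate vectors.

*The limit of the estimate.* The likelihood is smooth in a full neighbourhood of the true value $\zeta_0$. Under condition S,

$$\nabla l(\zeta^*)=\nabla l(\zeta_0)-\{J_0+o_p(1)\}(\zeta^*-\zeta_0),$$

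where $J_0$ is positive definite and $\nabla l(\zeta_0)/\epsilon$ converges to $N(0,J_0)$. The inner product of the left-hand side with $\zeta^*-\zeta_0$ is ${\rm tr}(\Gamma T_0)/2\ge0$. Hence $(T^*-T_0,\Gamma)/\epsilon$ is bounded in probability.

After eliminating $\sigma^2$, any weak limit $(H_0,\Gamma_0)$ satisfies

$$\mathcal JH_0-\Gamma_0/2=\xi,\tag{4.7}$$

where $\mathcal J$ is a positive definite operator and $\xi$ is a non-degenerate centred normal symmetric matrix. Write $H_{\mathcal K}$ for the compression of $H_0$ to $\mathcal K$. From $T^*\ge0$, $\Gamma\ge0$ and $\Gamma T^*=0$ we obtain

$$H_{\mathcal K}\ge0,\qquad\Gamma_0\ge0,\qquad\Gamma_0T_0=0,\qquad\Gamma_0H_{\mathcal K}=0.\tag{4.8}$$

These are the optimality conditions for minimizing $\frac12\langle H_0,\mathcal JH_0\rangle-\langle\xi,H_0\rangle$ subject to $H_{\mathcal K}\ge0$. So $\xi$ determines $(H_0,\Gamma_0)$, and the whole sequence converges. This is the usual boundary limit (Self and Liang, 1987).

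*General position.* Let $k$ be the rank of $H_{\mathcal K}$, and put $\rho=r+k$ and $\mathcal F=\mathcal F_\rho$. We claim that, with probability 1,

(A) $\Gamma_0$ has rank $q-\rho$, and

(B) no non-zero $v\in\mathcal F\cap\mathcal K$ satisfies $H_0v\in T_0\mathcal F$.

For fixed $k$, the admissible $H_0$ form a connected analytic manifold of codimension $(q-\rho)(q-\rho+1)/2$. Given $H_0$, the matrix $\Gamma_0$ ranges over a cone of that dimension. The pairs satisfying conditions (4.8) thus form a semialgebraic set of dimension $q(q+1)/2$. A semialgebraic subset of lower dimension has a null image under the linear map (4.7), and so has probability 0. This proves (A); compare Alizadeh *et al.* (1997).

Failure of (B) is the vanishing of certain minors, so it suffices to exhibit one $H_0$ on the manifold that satisfies (B). Put $r'=\dim(T_0\mathcal F)$, which is the rank of the leading $\rho\times\rho$ block of $T_0$. Split $\mathcal F\cap\mathcal K$ orthogonally into spaces $\mathcal K_1$ and $\mathcal K_2$ of dimensions $k$ and $r-r'$. Let $H_{\mathcal K}$ be the projection on $\mathcal K_1$. Let the off-diagonal block of $H_0$ map $\mathcal K_2$ injectively into the orthogonal complement of $T_0\mathcal F$ in $\mathcal R$. Then (B) holds.

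The map (4.7) is injective on each of these semialgebraic sets. Its image therefore has full dimension, and each $k$ has positive probability. If $r=q-1$, then $k=1$ exactly when the compression of $\mathcal J^{-1}\xi$ to $\mathcal K$ is positive, which has probability $\frac12$.

*Preliminary estimates.* By Skorokhod's representation we may treat all the convergence as almost sure, and fix a realization satisfying (A) and (B). The constants implicit in $\lesssim$ and $\asymp$ may depend on this realization, but not on $m$. First,

$$v^{\rm T}T^*v\gtrsim\epsilon^2\|v\|^2\qquad(v\in\mathcal F).\tag{4.9}$$

Otherwise there would be unit vectors $v_m\in\mathcal F$, along a subsequence, with $T^*v_m=o(\epsilon)$. Then $T_0v_m/\epsilon+H_0v_m\to0$, and a limit point of $v_m$ would contradict (B).

Inequality (4.9) gives $r^*\ge\rho$, while (A) and $\Gamma T^*=0$ give $r^*\le\rho$. Thus eventually $r^*=\rho$, which proves the statements about ranks. Moreover $\Gamma\asymp\epsilon\Pi$, where $\Pi$ projects on the null space of $T^*$. By expression (4.1),

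$$\frac1\tau\asymp\min\Big\{1,\min_{V\in\mathcal S}\frac{\Phi(V)}{\|V\|^2}\Big\},\qquad\Phi(V)=\|VS^{\rm T}+SV^{\rm T}\|^2+\epsilon\|\Pi V\|^2.\tag{4.10}$$

Next, if $\mathcal U$ is a fixed subspace and $H_0$ is positive definite on $\mathcal U\cap\mathcal K$, then

$$v^{\rm T}T^*v\asymp v^{\rm T}T_0v+\epsilon\|v\|^2\qquad(v\in\mathcal U).\tag{4.11}$$

To see this, split $v=v_1+v_2$ orthogonally, with $v_2\in\mathcal U\cap\mathcal K$. Then $v^{\rm T}T_0v\asymp\|v_1\|^2$, and $v^{\rm T}(T^*-T_0)v\ge\epsilon(c\|v_2\|^2-c'\|v_1\|^2)$ for positive constants $c$ and $c'$. Taking $\mathcal U=\mathcal R+{\rm range}(H_{\mathcal K})$ shows that all $\rho$ non-zero eigenvalues of $T^*$ are $\gtrsim\epsilon$. The smallest eigenvalue of $T^*$ is $O(\epsilon)$ because $r<q$.

*The symmetric root.* Transformation by $C^{1/2}$ affects only the constants. In an eigenbasis of $G$, for symmetric $V$,

$$\Phi(V)\asymp\sum_{j,k}\{(\sqrt{\lambda_j}+\sqrt{\lambda_k})^2+\epsilon\mathbf 1(\lambda_j=0)\}V_{jk}^2.$$

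Every coefficient is $\gtrsim\epsilon$, and the $(q,q)$ coefficient is $O(\epsilon)$. Hence $\tau_{\rm sym}\asymp\epsilon^{-1}$.

*General bounds for the triangular root.* By inequality (4.9), the root is unique up to column signs and has the form $L=(L_1,0)$, with $L_1$ of size $q\times\rho$. Let $L_{11}$ and $L_{21}$ be the top $\rho$ rows and the remaining rows of $L_1$. Then $\|L_{11}^{-1}\|\lesssim\epsilon^{-1}$. Put $\Psi=L_{21}L_{11}^{-1}$, partition $V=(V_1,V_2)$ like $L$, and let $H=V_1L_1^{\rm T}+L_1V_1^{\rm T}$.

Each column of $V_2$ has the form $(0,w)\in\mathcal F^\perp$, and $(-\Psi^{\rm T}w,w)$ is a null vector of $T^*$. Projecting on that vector gives

$$\Phi(V)\ge\|H\|^2+\frac{\epsilon\|V_2\|^2}{1+\|\Psi\|^2}.\tag{4.12}$$

By orthogonal projection, write $V_1=V_0+L_1\Omega$ with $\Omega$ skew and $L_1^{\rm T}V_0$ symmetric. Then

$$\|H\|^2=2\|V_0L_1^{\rm T}\|^2+2\|L_1^{\rm T}V_0\|^2\gtrsim\epsilon\|V_0\|^2.$$

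The product of $L_{11}^{-1}$ with the top block of $V_1$ is lower triangular. This determines the upper triangle of $\Omega$ from $V_0$, and gives $\|\Omega\|\lesssim\epsilon^{-1}\|V_0\|$. Hence $\|H\|^2\gtrsim\epsilon^3\|V_1\|^2$. Since $\|\Psi\|\lesssim\epsilon^{-1}$, inequality (4.12) yields $\tau_{\rm tri}\lesssim\epsilon^{-3}$.

Also $\tau_{\rm tri}\gtrsim\epsilon^{-1}$. If $\rho<q$, take $V={\rm diag}(0,\ldots,0,1)$, for which $\Phi(V)\le\epsilon$. If $\rho=q$, take a unit $v\in\mathcal K$ and the triangular $V$ with $H=vv^{\rm T}$. Then $\Phi(V)=1$ and $1=2v^{\rm T}VL^{\rm T}v\lesssim\epsilon^{1/2}\|V\|$.

*The case $\rho<h$.* Here $r'<r$. The space $\mathcal R\cap\mathcal F^\perp$ has dimension $r-r'$, so it contains a unit vector $v=T_0w$. Let $V$ have $v$ as column $\rho+1$ and 0s elsewhere. It is lower triangular, $H=0$, and $\Pi v=\Pi(T_0-T^*)w=O(\epsilon)$. Thus $\Phi(V)\lesssim\epsilon^3$, and $\tau_{\rm tri}\asymp\epsilon^{-3}$.

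*The case $\rho\ge h$.* Here $T_0\mathcal F=\mathcal R$. By (B), $H_0$ is positive definite on $\mathcal F\cap\mathcal K$, so relation (4.11) holds on $\mathcal F$. Write $L=\Delta U$, where $U={\rm diag}(u_1,\ldots,u_\rho,0,\ldots,0)$ and $\Delta$ is unit lower triangular, with its last $q-\rho$ columns those of $I$. We show that $\Delta$ is bounded.

For $j\le\rho$, let $w_j$ minimize $w^{\rm T}T^*w$ over the affine space of $w\in\mathcal F_j$ with $j$th component 1. The minimum is $u_j^2\gtrsim\epsilon$, and column $j$ of $\Delta$ is $T^*w_j/u_j^2$.

If the affine space does not meet $\mathcal K$, relation (4.11) gives $u_j^2\gtrsim1$. The column is then bounded, because $\|T^*w_j\|\lesssim|u_j|$.

If it meets $\mathcal K$, relation (4.11) gives $u_j^2\asymp\epsilon$ and $\|w_j\|\lesssim1$. The first $j$ components of $T^*w_j$ are $(0,\ldots,0,u_j^2)$, so those of $T_0w_j$ are $O(\epsilon)$. For $w\in\mathcal F_j$, these components determine $T_0w$ linearly, since their vanishing implies $w^{\rm T}T_0w=0$. Hence $T_0w_j$ and $T^*w_j$ are $O(\epsilon)$, and the column is again bounded.

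It follows that $\Delta$, $\Delta^{-1}$ and $\Psi$ are bounded. The matrix $A=\Delta^{-1}VU$ is lower triangular and satisfies $A+A^{\rm T}=\Delta^{-1}H\Delta^{-{\rm T}}$. Therefore $\|H\|^2\gtrsim\|A\|^2\gtrsim\epsilon\|V_1\|^2$. Inequality (4.12) now gives $\tau_{\rm tri}\lesssim\epsilon^{-1}$, which completes the proof of theorem 5.

## 5. A concluding remark

Our comparisons concern convergence near a mode. They do not describe the early iterations or the effect of a stopping rule, and we have not measured computing times. Within that scope, they favour replacing a triangular loading matrix by the space (2.4), and a triangular expansion matrix by the space (2.5). Neither change enlarges the M-step regression. Choleski factors are also widely used in non-centred samplers for hierarchical models, and it would be useful to know whether their mixing times show the same cubic loss.

## References

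Alizadeh, F., Haeberly, J.-P. A. and Overton, M. L. (1997) Complementarity and nondegeneracy in semidefinite programming. *Math. Programmng*, **77**, 111–128.

Bhatia, R., Jain, T. and Lim, Y. (2019) On the Bures–Wasserstein distance between positive definite matrices. *Expos. Math.*, **37**, 165–191.

Chang, X.-W., Paige, C. C. and Stewart, G. W. (1996) New perturbation analyses for the Cholesky factorization. *IMA J. Numer. Anal.*, **16**, 457–484.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977) Maximum likelihood from incomplete data via the EM algorithm (with discussion). *J. R. Statist. Soc.* B, **39**, 1–38.

van Dyk, D. A. (1995) Construction, implementation, and theory of algorithms based on data augmentation and model reduction. *PhD Thesis*. University of Chicago, Chicago.

van Dyk, D. A. (2000) Fitting mixed-effects models using efficient EM-type algorithms. *J. Computnl Graph. Statist.*, **9**, 78–98.

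Foulley, J.-L. and van Dyk, D. A. (2000) The PX-EM algorithm for fast stable fitting of Henderson's mixed model. *Genet. Selectn Evoln*, **32**, 143–163.

Grenander, U. and Szegő, G. (1958) *Toeplitz Forms and Their Applications*. Berkeley: University of California Press.

Jankowiak, M. and Obermeyer, F. (2018) Pathwise derivatives beyond the reparameterization trick. In *Proc. 35th Int. Conf. Machine Learning*. arXiv:1806.01851.

Laird, N. M. and Ware, J. H. (1982) Random-effects models for longitudinal data. *Biometrics*, **38**, 963–974.

Liu, C. and Rubin, D. B. (1994) The ECME algorithm: a simple extension of EM and ECM with faster monotone convergence. *Biometrika*, **81**, 633–648.

Liu, C., Rubin, D. B. and Wu, Y. N. (1998) Parameter expansion to accelerate EM: the PX-EM algorithm. *Biometrika*, **85**, 755–770.

Luo, S. (2004) Wigner–Yanase skew information vs. quantum Fisher information. *Proc. Am. Math. Soc.*, **132**, 885–890.

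Meng, X.-L. and van Dyk, D. (1998) Fast EM-type implementations for mixed effects models. *J. R. Statist. Soc.* B, **60**, 559–578.

Meyer, K. (2008) Parameter expansion for estimation of reduced rank covariance matrices. *Genet. Selectn Evoln*, **40**, 3–24.

Self, S. G. and Liang, K.-Y. (1987) Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. *J. Am. Statist. Ass.*, **82**, 605–610.
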